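\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}[teo]{Lemma}
\newtheorem{co}[teo]{Corollary}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[teo]{Definition}
\newtheorem{obs}[teo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cc}{\mathfrak{c}}
\DeclareMathOperator{\sgn}{sgn}

\title{Maximal inequalities for time-changed Volterra integrals\\ under delayed information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

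\begin{abstract}
\noindent A player controls a square integrable exposure to a time-changed L\'evy noise, which reaches the state through a deterministic scalar c\`adl\`ag convolution kernel. We ask how rough the kernel can be before the player is able to make the paths unbounded. If the noise is observed with a delay $\delta>0$, finite $p$-variation for any $p<\infty$ gives c\`adl\`ag paths and a maximal inequality, uniformly in the time change and even if the player knows its future. For $p>2$ the constant is $O(\delta^{1/p-1/2})$. When the Gaussian part of the noise has positive rate, this order is optimal, and without delay the classical condition $p<2$ cannot be relaxed to $p=2$: we construct a continuous kernel of finite $2$-variation and a control of bounded energy for which almost every path is unbounded.
\end{abstract}

\section{Introduction}

In the games of Di Nunno and Giordano \cite{DG}, two players steer a stochastic Volterra equation driven by a time-changed L\'evy noise $\mu$. When the memory is of convolution type, the noise enters the state through
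\begin{equation}\label{X}
X^\phi(t)=\int_0^t\!\!\int_\R K(t-s)\,\phi(s,z)\,\mu(ds\,dz),\qquad t\in[0,T],
\end{equation}
where the field $\phi$ depends on the controls. Each player acts on a subfiltration of the flow $\bbF$ generated by $\mu$, or of its enlargement $\bbG$ by the whole time change $\Lambda$. The rates of $\Lambda$ are integrable but need not be bounded, so the natural size of $\phi$ is its \emph{energy} $\iint\phi^2d\Lambda$.

In \cite{DG} the coefficients are $C^2$ in $t$, which makes the state a c\`adl\`ag semimartingale, see also \cite{Protter}. We ask how much regularity of $K$ is needed for c\`adl\`ag paths and for the estimate
\begin{equation}\label{max}
\E\Big[\sup_{t\le T}X^\phi(t)^2\Big]\le \cc^2\,\E\Big[\int_0^T\!\!\int_\R\phi(s,z)^2\Lambda(ds\,dz)\Big],
\end{equation}
and \emph{whether the answer depends on what the player knows}. On the scale of $p$-variation it does. The admissible exponents are the same with and without foreknowledge of the time change. They change from $p<2$ to $p<\infty$ as soon as the noise is observed with a positive delay, provided the Gaussian part has positive rate.

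Some regularity is necessary. There are continuous kernels for which \eqref{X} is unbounded with $\phi$ deterministic, for Brownian motion \cite{BPZ} and for other L\'evy processes \cite{KMR}. Sufficient conditions commonly combine fractional Sobolev regularity of $K$ with additional integrability of the coefficients, see e.g.\ \cite[Section 6]{ACLP}. Estimates in terms of the energy alone follow from classical tools in two extreme situations. For arbitrary predictable $\phi$, the inequalities of Young \cite{Young} and L\'epingle \cite{Lepingle,PX} cover kernels of finite $p$-variation with $p<2$. For deterministic $\phi$ and Gaussian noise, Dudley's entropy bound covers every finite $p$, because the translates of such a kernel form a class of Vapnik--Chervonenkis type \cite[Section 3.6]{GN}. Entropy bounds for martingales with jumps can be found in \cite{Nishiyama}.

A gap between deterministic and predictable integrands was recently found by Veraar and van Winden \cite{VW} for convolutions with $C_0$-semigroups. They prove continuity and maximal estimates for non-random integrands, and give predictable integrands of bounded energy whose convolutions are unbounded with positive probability. A related gap separates statistical from sequential learning \cite{Littlestone,RST}. From that theory we borrow the idea of locating a point by adaptive bisection. Here we determine where the gap opens for scalar kernels of finite $p$-variation, and how it depends on the delay.

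Our first contribution is an inequality joining the two extreme situations. Let $N_K(\eps)$ be the number of $\eps$-fluctuations of $K$. If $\phi$ is chosen with knowledge of $\Lambda$ and of the noise up to time $t-\delta$, then \eqref{max} holds with
\begin{equation}\label{entropy}
\cc=C\int_0^\infty\sqrt{n\log\Big(1+\frac{N_K(\eps)}{n}\Big)}\,d\eps,\qquad n=\lceil T/\delta\rceil,
\end{equation}
where $C$ is absolute (Theorem \ref{upper}). For $n=1$ this is an integral of Dudley type, and as $n\to\infty$ the logarithm disappears. It is enough that a bound on the size of $\phi$ be known $\delta$ in advance, so suitably bounded controls need no delay. If the Gaussian rate is positive, the integrand in \eqref{entropy} is optimal up to a constant in both of its parameters. For $p>2$ the worst constant over kernels of unit $p$-variation is then of exact order $(T/\delta)^{1/2-1/p}$ (Theorem \ref{sharp}).

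Our second contribution settles the critical exponent. For a positive Gaussian rate we construct a continuous kernel of finite $2$-variation and an $\bbF$-predictable control of energy at most one for which \eqref{X} is almost surely unbounded (Theorem \ref{explosion}). This does not follow from the failure of Young's inequality at $p=2$. The counterexamples to that inequality fit the integrand to the path of the integrator, whereas here $K$ is fixed beforehand and only the number $t$ is chosen afterwards.

Section 2 fixes the framework. Section 3 contains the maximal inequality and Section 4 the lower bounds. In Section 5 we return to two players, with a well-posedness result for the state equation and a zero-sum example.

\section{The noise, the information flows and the kernels}

The noise is that of \cite{DS,DG}. On a complete probability space, let $\lambda^B,\lambda^H$ be non-negative, stochastically continuous processes in $L^1(dt\times dP)$. Let $\nu$ be a $\sigma$-finite measure on $\R\setminus\{0\}$ with finite second moment, and put
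\[
\Lambda(ds\,dz):=\lambda^B_s\,ds\,\delta_0(dz)+\lambda^H_s\,ds\,\nu(dz).
\]
Conditionally on the $\sigma$-algebra $\F^\Lambda$ generated by $\Lambda$, let $B$ and $H$ be independent, $B$ a Gaussian white noise on $[0,T]\times\{0\}$ with variance $\lambda^B_sds$, and $H$ a Poisson random measure with intensity $\lambda^H_sds\,\nu(dz)$. Then $\mu:=B+\widetilde H$, where $\widetilde H$ is the compensated measure. The filtration $\bbF$ is generated by $\mu$, and $\bbG=\{\G_t\}$ is its initial enlargement by $\F^\Lambda$. Both are taken complete and right-continuous. For $\delta\in[0,T]$ the delayed flow is
\[
\bbG^\delta:=\{\G_{(t-\delta)^+},\ t\in[0,T]\}.
\]

Let $\mathcal I^{\bbG}$ be the space of $\bbG$-predictable fields in $L^2(d\Lambda\times dP)$. For $\phi\in\mathcal I^\bbG$, the process $M(t):=\int_0^t\int_\R\phi\,d\mu$ is a square integrable $\bbG$-martingale, with continuous bracket $\langle M\rangle_t=\int_0^t\int_\R\phi^2d\Lambda$. We set $M(t)=0$ for $t\le0$.

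\begin{defin}
A \emph{$\delta$-budget} for $\phi\in\mathcal I^\bbG$ is a continuous $\bbG^\delta$-adapted process $\Gamma$ such that $\Gamma_0=0$, $\E[\Gamma_T]<\infty$ and $\Gamma-\langle M\rangle$ is non-decreasing.
\end{defin}

\begin{obs}\label{budgets}
If $\phi$ is $\bbG^\delta$-predictable, then $\langle M\rangle$ is a $\delta$-budget. If $|\phi(s,z)|\le\ell(z)$ for a deterministic $\ell\in L^2(\delta_0+\nu)$, then $\int_0^t\int_\R\ell^2d\Lambda$ is a $T$-budget, whatever information $\phi$ uses.
\end{obs}

A \emph{kernel} is a deterministic c\`adl\`ag function $K:\R\to\R$ which vanishes on $(-\infty,0)$ and is constant on $[T,\infty)$. For $p\ge1$, its $p$-variation is
\[
\|K\|_{(p)}:=\sup_{x_0<\dots<x_m}\Big(\sum_{j}|K(x_j)-K(x_{j-1})|^p\Big)^{1/p}.
\]
We denote by $N_K(\eps)$ the largest $N$ for which there are $x_1<y_1\le x_2<\dots\le x_N<y_N$ with $|K(y_j)-K(x_j)|\ge\eps$ for all $j$. This number is finite, and
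\begin{equation}\label{count}
N_K(\eps)\le\big(\|K\|_{(p)}/\eps\big)^p.
\end{equation}

We write $X=X^\phi$ for the process \eqref{X}, and $X^*$ for the essential supremum of the family $\{|X(t)|,\ t\in[0,T]\}$. If $X$ has a c\`adl\`ag modification, then $X^*$ is the supremum norm of its path. The best constant in \eqref{max} under delay $\delta$ is
\[
\cc_\delta(K):=\sup\big\{\|X^*\|_{L^2(dP)}:\ \phi\text{ is }\bbG^\delta\text{-predictable},\ \E\langle M\rangle_T\le1\big\}.
\]
Throughout, $n:=\lceil T/\delta\rceil$, with $n=\infty$ if $\delta=0$, and
\[
\Psi_n(x):=\sqrt{n\log(1+x/n)},\qquad\Psi_\infty(x):=\sqrt x .
\]
The letters $c,C$ denote positive absolute constants, and $C_p$ a constant depending only on $p$. Their values may change from line to line.

We shall use Nemirovski's inequality: for square integrable martingale differences $D_i$ with values in $\R^m$,
\begin{equation}\label{nem}
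\E\Big[\Big|\sum_iD_i\Big|_\infty^2\Big]\le C\log(1+m)\sum_i\E\big[|D_i|_\infty^2\big].
\end{equation}
It follows by iterating $|x+y|_q^2\le|x|_q^2+y\cdot\nabla|x|_q^2+(q-1)|y|_q^2$ with $q=2+\log m$, see \cite{DVVW}.

\section{A maximal inequality under delayed information}

\subsection{Step kernels}

A kernel has \emph{at most $N$ steps} if $K=\sum_{j=1}^Nk_j\one_{[a_j,\infty)}$ with $0\le a_1<\dots<a_N\le T$. In this case we use the c\`adl\`ag version
\begin{equation}\label{step}
X(t)=\sum_{j=1}^Nk_jM(t-a_j)=\sum_{j=1}^NK(a_j)\big(M(t-a_j)-M(t-a_{j+1})\big),
\end{equation}
where $a_{N+1}:=T+1$. In this subsection $K$ has at most $N\ge1$ steps and $|K|\le1$, so that $|k_j|\le2$.

The first lemma needs no delay. It is a form of L\'epingle's inequality (compare \cite{PX}), and we include a short proof.

\begin{lema}\label{L1}
For all $\phi\in\mathcal I^\bbG$ we have $\E[(X^*)^2]\le8N\,\E\langle M\rangle_T$.
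\end{lema}

\begin{proof}
Fix a grid $0=u_0<\dots<u_r=T$, and put $d_i:=M(u_i)-M(u_{i-1})$ and $\E_i:=\E[\,\cdot\,|\G_{u_i}]$. Let $S$ be the maximum of $\sum_{j=1}^N|M(t_j)-M(t_{j-1})|$ over grid points $t_0\le\dots\le t_N$. Choosing a maximiser measurably, we can write $S^2=\sum_i\zeta_id_i$ with
\[
\zeta_i\in\{0,\pm S\},\qquad\zeta_{r+1}:=0,\qquad\sum_{i=1}^r|\zeta_i-\zeta_{i+1}|\le2NS .
\]
Put $e_i:=\E_i\zeta_i-\E_{i-1}\zeta_i$. Then $\E[S^2]=\sum_i\E[e_id_i]$ and, by Doob's inequality,
\begin{align*}
\sum_i\E[e_i^2]&\le\sum_i\E\big[(\E_i\zeta_i)^2-(\E_i\zeta_{i+1})^2\big]
=\sum_i\E\big[(\zeta_i-\zeta_{i+1})\,\E_i(\zeta_i+\zeta_{i+1})\big]\\
&\le4N\,\E\big[S\max_i\E_iS\big]\le8N\,\E[S^2].
\end{align*}
The Cauchy--Schwarz inequality gives $\E[S^2]\le8N\,\E\langle M\rangle_T$. We conclude by refining the grid and using the right-continuity of $M$ together with \eqref{step}.
\end{proof}

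If the budget is known before the player starts to act, $N$ can be replaced by its logarithm.

\begin{lema}\label{L2}
Let $\theta\in[0,T)$ and let $\Gamma$ be a $0$-budget for $\phi$. Assume that $\phi$ and $\Gamma$ vanish on $[0,\theta]$ and that the whole path of $\Gamma$ is $\G_\theta$-measurable. Then
\[
\E[(X^*)^2|\G_\theta]\le C\log(1+N)\,\Gamma_T .
\]
\end{lema}

\begin{proof}
All expectations in this proof are conditional on $\G_\theta$. On $\{\Gamma_T=0\}$ there is nothing to prove. Dividing $\phi$ by $\Gamma_T^{1/2}$, we may assume that $\Gamma_T=1$. The points and sets constructed below from $\Gamma$ are $\G_\theta$-measurable and can be treated as constants.

Let $R:=N^7$ and choose $\theta=r_0<\dots<r_R=T$ with $\Gamma_{r_k}=k/R$. List the points $0$ and $(r_k+a_j)\wedge T$ as $0=t_0<\dots<t_m=T$, so that $m\le2N^8$. Each interval $[t_{l-1}-a_j,t_l-a_j]$ lies in $(-\infty,\theta]$ or in a single cell $[r_{k-1},r_k]$. Hence the set
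\[
U_l:=(\theta,T]\cap\bigcup_{j}(t_{l-1}-a_j,\,t_l-a_j]
\]
has $d\Gamma$-measure at most $N/R=N^{-6}$.

The function $s\mapsto(K(t_l-s))_{1\le l\le m}$ is a step function with values in the unit cube. The vector $(X(t_l))_l$ is therefore a finite sum of martingale differences, and \eqref{nem} gives
\begin{equation}\label{grid}
\E\big[\max_lX(t_l)^2\big]\le C\log(1+m)\le C\log(1+N).
\end{equation}

It remains to bound the oscillation between the $t_l$. Write $M=M'+M''$, where $M''$ is the integral of $\phi'':=\phi\one_{\{z\neq0,\,|\phi|>N^{-2}\}}$. Define
\begin{gather*}
O:=\max_k\sup_{s\in[r_{k-1},r_k]}|M'(s)-M'(r_{k-1})|,\\
V(ds):=\int|\phi''(s,z)|H(ds\,dz),\qquad\widetilde V(ds):=\int|\phi''(s,z)|\Lambda(ds\,dz),
\end{gather*}
the integrals being in $z$. Since $\widetilde V\le N^2d\Gamma$, we have $\widetilde V(U_l)\le N^{-4}$. For $t\in[t_{l-1},t_l]$, the function $K(t-\cdot)-K(t_{l-1}-\cdot)$ is bounded by $2$ and vanishes on $(\theta,T]\setminus U_l$. Using this for $M''$ and \eqref{step} for $M'$, we get
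\begin{equation}\label{osc}
|X(t)-X(t_{l-1})|\le4NO+2V(U_l)+2N^{-4}.
\end{equation}

If $Y$ is a martingale starting at $0$ with continuous bracket, then $[Y]-\langle Y\rangle$ is a purely discontinuous martingale with jumps $(\Delta Y)^2$. The Burkholder--Davis--Gundy inequality thus gives $\E[\sup Y^4]\le C\,\E[\langle Y\rangle_T^2+\sum(\Delta Y)^4]$. The jumps of $M'$ are at most $N^{-2}$ in size. Applying this bound on each cell and summing, we obtain
\[
\E[O^4]\le CR\,(R^{-2}+N^{-4}R^{-1})\le CN^{-4}.
\]
For the large jumps we use the identity
\[
V(U_l)^2=\sum_{s\in U_l}(\Delta M''(s))^2+2\int_{U_l}V\big(U_l\cap(0,s)\big)V(ds).
\]
For every $l$ the sum is bounded by $[M'']_T$, whose expectation is at most $1$. By compensation, the integral has expectation at most $\E[V(U_l)\widetilde V(U_l)]\le N^{-8}$. Hence $\E[\max_lV(U_l)^2]\le1+2mN^{-8}\le5$. The claim follows from \eqref{grid} and \eqref{osc}.
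\end{proof}

We could apply Lemma \ref{L2} on $n$ consecutive blocks and obtain the factor $n\log(1+N)$. To reach the optimal factor we use that, for $t$ in a short window, different blocks see different parts of the kernel.

\begin{prop}\label{P1}
If $\delta\in[0,T]$ and $\Gamma$ is a $\delta$-budget for $\phi$, then
\[
\E[(X^*)^2]\le C\,\Psi_n(N)^2\,\E[\Gamma_T].
\]
\end{prop}

\begin{proof}
If $N\le n$, then $N\log2\le\Psi_n(N)^2$ and Lemma \ref{L1} suffices. Assume $N>n$ and put $\vartheta:=T/n\le\delta$. For $1\le i,l\le n$ define
\[
\phi_i:=\phi\one_{((i-1)\vartheta,\,i\vartheta]},\qquad
\gamma_i:=\Gamma_{i\vartheta}-\Gamma_{(i-1)\vartheta},\qquad
S_{il}:=\sup_{t\in[(l-1)\vartheta,\,l\vartheta]}|X^{\phi_i}(t)|,
\]
and let $\E_i:=\E[\,\cdot\,|\G_{(i-1)\vartheta}]$. The variable $S_{il}$ is $\G_{i\vartheta}$-measurable and vanishes for $i>l$. Moreover,
\begin{equation}\label{split}
X^*\le\max_l\sum_i\E_iS_{il}+\max_l\Big|\sum_i(S_{il}-\E_iS_{il})\Big|.
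\end{equation}

If $d:=l-i\ge0$, then $S_{il}$ is unchanged when $K$ is replaced by $K\one_{[(d-1)\vartheta,(d+1)\vartheta)}$. This kernel has at most $N_d$ steps, where $N_d-2$ is the number of jumps of $K$ in $((d-1)\vartheta,(d+1)\vartheta)$. Thus $\sum_{d=0}^{n-1}N_d\le2n+2N$. The restriction of $\Gamma$ to $[0,i\vartheta]$ is $\G_{(i-1)\vartheta}$-measurable, so Lemma \ref{L2} applies to $\phi_i$ and yields
\[
\E_i[S_{il}^2]\le C\log(1+N_{l-i})\gamma_i\quad(i\le l),\qquad
\E_i\big[\max_lS_{il}^2\big]\le C\log(1+N)\gamma_i .
\]
By the first bound, the Cauchy--Schwarz inequality and the concavity of the logarithm, the square of the first term in \eqref{split} is at most $Cn\log(3+2N/n)\Gamma_T$. By the second bound and \eqref{nem}, the second term has second moment at most $C\log(1+n)\log(1+N)\E[\Gamma_T]$. Both factors are at most $C\Psi_n(N)^2$, because $N>n$ and
\[
\log(1+N)\le\log(1+n)+\log(1+N/n).\qedhere
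\]
\end{proof}

\subsection{General kernels}

\begin{teo}\label{upper}
Let $\delta\in[0,T]$ and let $K$ be a kernel such that
\[
I_n(K):=\int_0^\infty\Psi_n\big(N_K(\eps)\big)\,d\eps<\infty .
\]
If $\phi\in\mathcal I^\bbG$ has a $\delta$-budget $\Gamma$, then $X^\phi$ has a c\`adl\`ag modification and
\[
\E\Big[\sup_{t\le T}X^\phi(t)^2\Big]\le C\,I_n(K)^2\,\E[\Gamma_T].
\]
The constant $C$ is absolute. In particular, it does not depend on $\lambda^B$, $\lambda^H$ or $\nu$.
\end{teo}

\begin{proof}
For $m\in\mathbb Z$, put $a_0:=-1$ and $a_{j+1}:=\inf\{x>a_j:|K(x)-K(a_j)|\ge2^{-m}\}$. Let $K_m:=K(a_j)$ on $[a_j,a_{j+1})$, and $K_m:=0$ to the left of $a_0$. By right-continuity, $|K(a_{j+1})-K(a_j)|\ge2^{-m}$ whenever $a_{j+1}$ is finite. So $K_m$ has at most $N_K(2^{-m})$ steps. Also $|K-K_m|\le2^{-m}$, and $K_m=0$ when $2^{-m}>\sup|K|$.

Therefore $K=\sum_m(K_m-K_{m-1})$ uniformly. The $m$-th term is bounded by $3\cdot2^{-m}$ and has at most $2N_K(2^{-m})$ steps. Let $X_m$ be the corresponding process \eqref{step}. Proposition \ref{P1} and the inequality $\Psi_n(2x)\le\sqrt2\,\Psi_n(x)$ give
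\[
\sum_m\|X_m^*\|_{L^2(dP)}\le C\,\E[\Gamma_T]^{1/2}\sum_m2^{-m}\Psi_n\big(N_K(2^{-m})\big)\le C\,\E[\Gamma_T]^{1/2}I_n(K).
\]
Hence $\sum_mX_m$ converges uniformly, almost surely, to a c\`adl\`ag process satisfying the stated bound. By the It\^o isometry it is a modification of $X^\phi$.
\end{proof}

\begin{co}\label{pvar}
Let $\|K\|_{(p)}\le1$ with $1\le p<\infty$, and assume that $\delta>0$ or $p<2$. Then Theorem \ref{upper} applies, and
\[
\cc_\delta(K)\le CI_n(K)\le
\begin{cases}
C_p,&p<2,\\
C(1+\log n),&p=2,\\
C_p\,n^{1/2-1/p},&p>2.
\end{cases}
\]
\end{co}

\begin{proof}
By \eqref{count}, $I_n(K)\le\int_0^1\Psi_n(\eps^{-p})d\eps$. For $p<2$ this is at most $\int_0^1\eps^{-p/2}d\eps$. For finite $n$ it equals
\[
n^{1/2-1/p}\int_0^{n^{1/p}}\sqrt{\log(1+x^{-p})}\,dx,
\]
which gives the other two cases.
\end{proof}

\section{Lower bounds and unbounded paths}

Throughout this section we assume that
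\begin{equation}\label{pos}
\lambda^B>0\qquad dt\times dP\text{-almost everywhere.}
\end{equation}
Since $\int_0^t\lambda^B_sds$ is the quadratic variation of $B$, the rate $\lambda^B$ has an $\bbF$-predictable version. By L\'evy's theorem, $W:=\int(\lambda^B)^{-1/2}dB$ is an $\bbF$-Brownian motion. We identify a predictable process $v$ with the field $\phi(s,z):=v(s)(\lambda^B_s)^{-1/2}\one_{\{z=0\}}$, for which
\[
X(t)=\int_0^tK(t-s)v(s)\,dW(s),\qquad\langle M\rangle_T=\int_0^Tv(s)^2ds .
\]
If $v$ is predictable for $\bbF$, or for $\bbG^\delta$, then so is $\phi$.

\subsection{Plans}

Our controls toss finitely many coins at adaptively chosen times.

\begin{defin}
A \emph{plan} $\Pi$ consists of deterministic \emph{stakes} $c_1,\dots,c_r\ge0$ with $\sum_ic_i^2=1$ and, for each $\xi\in\{\pm1\}^r$, of real \emph{times} $s_1(\xi)<\dots<s_r(\xi)$ and a real \emph{evaluation time} $t(\xi)$. The time $s_i$ may depend only on $\xi_1,\dots,\xi_{i-1}$. The numbers $x_i(\xi):=t(\xi)-s_i(\xi)$ are the \emph{lags}. The \emph{gain} of $\Pi$ on a function $f$ is
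\[
g(\Pi,f):=\E\Big[\sum_ic_i\,\xi_i\,f(x_i(\xi))\Big],
\]
where the $\xi_i$ are independent fair signs.
\end{defin}

If $G_1,\dots,G_r$ are independent standard normal variables and $\xi_i=\sgn G_i$, we write
\[
Y(\Pi,f):=\sum_ic_i\,G_i\,f(x_i(\xi)).
\]
The $|G_i|$ are independent of $\xi$, so $\E[Y(\Pi,f)]=\sqrt{2/\pi}\,g(\Pi,f)$.

\begin{lema}\label{real}
Let the kernel $K$ be continuous at all lags of $\Pi$. Let $t_0$ be such that all the numbers $t_0+s_i(\xi)$ and $t_0+t(\xi)$ lie in $(0,T)$. For small $\theta>0$ define recursively
\[
\sigma_i:=t_0+s_i(\xi),\qquad G_i:=\theta^{-1/2}\big(W(\sigma_i+\theta)-W(\sigma_i)\big),\qquad\xi_i:=\sgn G_i,
\]
and put $v:=\theta^{-1/2}\sum_ic_i\one_{(\sigma_i,\sigma_i+\theta]}$ and $\tau:=t_0+t(\xi)$. Then $v$ is $\bbF$-predictable, $\int_0^Tv^2ds=1$, the $G_i$ are independent standard normal variables, and
\[
\|X(\tau)-Y(\Pi,K)\|_{L^2(dP)}\longrightarrow0\qquad\text{as }\theta\downarrow0 .
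\]
\end{lema}

\begin{proof}
Take $\theta$ smaller than all the gaps $s_{i+1}(\xi)-s_i(\xi)$ and $T-t_0-s_r(\xi)$. Then $\sigma_{i+1}$ exceeds $\sigma_i+\theta$ and is known at that time. So the $\sigma_i$ are stopping times, which gives the first three claims.

Fix $e\in\{\pm1\}^r$. On $\{\xi=e\}$ the times $\sigma_i,\tau$ take deterministic values $\sigma_i(e),\tau(e)$. Since $v$ is an elementary process, on this event $X(\tau)-Y(\Pi,K)$ equals the Wiener integral
\[
\sum_ic_i\,\theta^{-1/2}\int_{\sigma_i(e)}^{\sigma_i(e)+\theta}\big(K(\tau(e)-s)-K(x_i(e))\big)\,dW(s).
\]
Its variance tends to zero by continuity of $K$ at the lags, and there are finitely many $e$.
\end{proof}

The simplest useful plan is a bisection, as in \cite{Littlestone}. It shows that a player without delay can profit from every jump of the kernel.

\begin{prop}\label{jumps}
Under \eqref{pos}, every kernel satisfies $2\pi\,\cc_0(K)^2\ge\sum_{0<a<T}(\Delta K(a))^2$.
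\end{prop}

\begin{proof}
Let $T>a_1>\dots>a_r>0$ be points with non-zero jumps $\Delta_i:=\Delta K(a_i)$, and let $|\Delta|$ be the Euclidean norm of $(\Delta_i)$. Put $c_i:=|\Delta_i|/|\Delta|$ and, for small $\eta>0$,
\[
s_i:=-a_i+\eta\sum_{k<i}3^{-k}\xi_k\sgn\Delta_k,\qquad t:=\eta\sum_{k\le r}3^{-k}\xi_k\sgn\Delta_k .
\]
Then $x_i-a_i$ has the sign of $\xi_i\Delta_i$. As $\eta\downarrow0$, it follows that
\[
K(x_i)\longrightarrow\tfrac12\big(K(a_i)+K(a_i-)\big)+\tfrac12\xi_i|\Delta_i|,
\]
and the gain tends to $|\Delta|/2$. For all but countably many $\eta$, the kernel is continuous at the lags. Apply Lemma \ref{real} with $t_0\in(a_1,T)$.
\end{proof}

We need two operations on plans. For $a\in\R$ and $\eta>0$, put $f^{a,\eta}(x):=f((x-a)/\eta)$, and let $\Pi^{a,\eta}$ be the plan with the same stakes, times $\eta s_i-a$ and evaluation time $\eta t$. Its lags are $a+\eta x_i$, so $Y(\Pi^{a,\eta},f^{a,\eta})=Y(\Pi,f)$.

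Next, say that a plan \emph{lives in} an interval if that interval contains all the numbers $x_i(\xi)$ and $-s_i(\xi)$. Let $\Pi^1,\dots,\Pi^L$ live in disjoint intervals listed from right to left, and give them separate blocks of signs $\xi^1,\dots,\xi^L$. Their \emph{concatenation} has stakes $c^l_i/\sqrt L$, and its times, evaluation time and lags are
\begin{equation}\label{concat}
s_{l,i}=s^l_i+\sum_{k<l}t^k,\qquad t=\sum_kt^k,\qquad x_{l,i}=x^l_i+\sum_{k>l}t^k .
\end{equation}
This is a plan. Indeed, if block $l$ has length $r$, then $s_{l+1,1}-s_{l,r}=x^l_r-(-s^{l+1}_1)>0$.

\begin{lema}\label{rep}
Let $f$ have compact support and finitely many discontinuities, none of them at a lag of $\Pi$. Let $a_1>\dots>a_L$, and let $\eps>0$ be less than half of each gap $a_l-a_{l+1}$. For small $\eta>0$, let $\Pi'$ be the concatenation of the plans $\Pi^{a_l,\eta^l}$, and put
\[
h:=L^{-1/2}\sum_{l=1}^Lf^{a_l,\eta^l}.
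\]
If $\eta$ is small enough, the $l$-th summand is supported in $(a_l-\eps,a_l+\eps)$, the function $h$ is continuous at the lags of $\Pi'$, and for all signs and all $l,i$,
\[
|t'|<\eps,\qquad|s'_{l,i}+a_l|<\eps,\qquad|x'_{l,i}-a_l|<\eps,\qquad
\big|\sqrt L\,h(x'_{l,i})-f(x_i(\xi^l))\big|<\eps .
\]
\end{lema}

\begin{proof}
The claims on supports, times and lags are immediate from \eqref{concat}. They imply that
\[
\sqrt L\,h(x'_{l,i})=f\Big(x_i(\xi^l)+\sum_{k>l}\eta^{k-l}t(\xi^k)\Big).
\]
The sum tends to zero with $\eta$, and $f$ is continuous in a neighbourhood of $x_i(\xi^l)$.
\end{proof}

\subsection{The dependence on the delay is optimal}

\begin{teo}\label{sharp}
Assume \eqref{pos} and let $\delta\in(0,T]$.
\begin{enumerate}
\item[(i)] For every $N\ge4$ there is a kernel with at most $N$ steps and $|K|\le1$ such that $\cc_\delta(K)\ge c\,\Psi_n(N)$.
\item[(ii)] For $2<p<\infty$,
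\[
c\,(T/\delta)^{1/2-1/p}\le\sup_{\|K\|_{(p)}\le1}\cc_\delta(K)\le C_p\,(T/\delta)^{1/2-1/p}.
\]
\end{enumerate}
\end{teo}

\begin{proof}
Put $L:=\min\{n,\lfloor N/4\rfloor\}$ and $r:=\lfloor\log_4(N/L)\rfloor\ge1$. If $L=n$, then $r\ge c\log(1+N/n)$. Otherwise $L\ge N/8$. In both cases $Lr\ge c\,\Psi_n(N)^2$.

Fix a bijection $m:\{\pm1\}^r\to\{1,\dots,2^r\}$. Let $\Pi$ have stakes $r^{-1/2}$, deterministic times $s_i=i$ and evaluation time $t(\xi)=r\,m(\xi)$. Its $r2^r$ lags are distinct consecutive integers. Define $f:=\xi_i$ on $[x_i(\xi)-\frac12,x_i(\xi)+\frac12)$, and $f:=0$ elsewhere. Then $g(\Pi,f)=\sqrt r$, and $f$ has at most $r2^r+1\le4^r$ jumps.

Since $(L-1)\delta<T$, there are points $T>t_0>a_1>\dots>a_L>0$ with $a_l-a_{l+1}>\delta$. Apply Lemma \ref{rep} with a small $\eps$ and put $K:=\sqrt L\,h$. This kernel is bounded by $1$ and has at most $L4^r\le N$ steps. Moreover, $g(\Pi',K)\ge\frac12\sqrt{Lr}$.

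Consider the control $v$ given by Lemma \ref{real}. The times of its $l$-th block depend only on the signs of the earlier blocks. These signs are known by time $t_0-a_{l-1}+\eps+\theta$, and block $l$ starts after $t_0-a_l-\eps$. So $v$ is $\bbG^\delta$-predictable for small $\eps$ and $\theta$. This proves (i).

A kernel as in (i) has $\|K\|_{(p)}\le2N^{1/p}$. The choice $N=4n$ gives the lower bound in (ii), and Corollary \ref{pvar} gives the upper bound.
\end{proof}

\subsection{The critical case of finite $2$-variation}

The preceding lower bounds stay bounded on the unit ball of $\|\cdot\|_{(2)}$. In the plans used there, each coin profits from only one oscillation of the kernel. We now make the same coins profit from oscillations of many different heights. The point is that oscillations of very different heights can be superposed at almost no cost in $2$-variation.

\begin{defin}
A finite atomless measure $\rho$ with compact support \emph{dominates} $f:\R\to\R$ if there is $D>0$ such that
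\[
|f(y)-f(x)|\le\min\big\{\rho([x,y])^{1/2},\,D\rho([x,y])\big\}\qquad\text{for all }x<y .
\]
We denote by $\mathcal K$ the class of non-negative, compactly supported functions dominated by a probability measure.
\end{defin}

Every $f\in\mathcal K$ is continuous, with $0\le f\le1$ and $\|f\|_{(2)}\le1$, and $f^{a,\eta}\in\mathcal K$. If finitely many non-negative functions $f_l$ have disjoint supports, an increment of their sum is at most the largest of their increments in absolute value. For such functions, therefore,
\begin{equation}\label{glue}
\text{if $\rho_l$ dominates $f_l$ for each $l$, then $\textstyle\sum_l\rho_l$ dominates $\sum_lf_l$.}
\end{equation}

\begin{lema}\label{merge}
Let $\rho$ dominate $F$ and let $\eps\in(0,1)$. There is $\beta>0$ with the following property. If $\rho'$ dominates $h$, if $0\le h\le\sqrt\beta$, and if $\rho(J)\le\rho'(J)+\beta$ for all intervals $J$, then $(1+\eps)\rho'+\eps\rho$ dominates $F+h$.
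\end{lema}

\begin{proof}
The linear bound is clear. Let $D$ be the constant for $F$, and put $\gamma:=\eps^2/(2D^2)$ and $\beta:=\eps^2\gamma/8$. Let $\Delta$ be the increment of $F+h$ over an interval $J$. If $\rho(J)\le\gamma$, then
\[
\Delta^2\le(1+\eps)\rho'(J)+\tfrac2\eps D^2\rho(J)^2\le(1+\eps)\rho'(J)+\eps\rho(J).
\]
If $\rho(J)>\gamma$, then
\[
\Delta^2\le\big(1+\tfrac\eps2\big)\rho(J)+\big(1+\tfrac2\eps\big)\beta
\le\rho'(J)+\tfrac\eps2\rho(J)+\tfrac4\eps\beta\le\rho'(J)+\eps\rho(J).\qedhere
\]
\end{proof}

\begin{prop}\label{infinite}
The supremum $g^*$ of $g(\Pi,f)$ over all plans $\Pi$ and all $f\in\mathcal K$ is infinite.
\end{prop}

\begin{proof}
Clearly $g^*\ge0$. We show that, for every odd integer $Q\ge1$,
\begin{equation}\label{recursion}
\sqrt{Q+1}\;g^*\ge\sqrt Q\;g^*+\tfrac17 .
\end{equation}
As $\sqrt{Q+1}-\sqrt Q\to0$, this forces $g^*=\infty$.

Fix $f\in\mathcal K$, dominated by a probability measure $\varpi$, and a plan $\Pi$ with stakes $c_i$. Put $g:=g(\Pi,f)$ and $A:=\sum_ic_i$, and fix $\eps\in(0,1)$. We place small copies of $f$, with period $1$, on a zigzag of period $2$. Adding $1$ to the evaluation time does not affect the gain from the copies, but it turns the zigzag upside down. Making this choice after all coins are tossed gives the extra term in \eqref{recursion}.

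\smallskip
\emph{Step 1: the function.} Call a function or a measure \emph{periodic} if it is the sum of the translates by $0,1,\dots,Q$ of one carried by $(0,1)$. Let $F_0(x):=\operatorname{dist}(x,2\mathbb Z)$ on $[0,Q+1]$, and $F_0:=0$ elsewhere. It is dominated by the Lebesgue measure $\rho_0$ on $[0,Q+1]$. For $j=1,\dots,Q$ we construct $F_j$ such that $F_j-F_0$ is non-negative and periodic, and $F_j$ is dominated by a periodic measure $\rho_j$ with $\rho_j((0,1))=(1+2\eps)^j$.

Given $F_{j-1}$ and $\rho_{j-1}$, put $w:=\rho_{j-1}((0,1))\ge1$. Divide $(0,1)$ into $L_j$ intervals of equal $\rho_{j-1}$-mass, with midpoints $a_{j,1}>\dots>a_{j,L_j}$. Apply Lemma \ref{rep} to $f$, $\Pi$ and these points, with a tolerance $\eps_j$ smaller than half the length of each interval. This gives a function $h_j$ and a plan $\Pi^j$ living in $(0,1)$. We take $\eta$ so small that the image $\varpi_l$ of $\varpi$ under $x\mapsto a_{j,l}+\eta^lx$ is carried by the $l$-th interval.

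Let $\bar h_j$ and $\rho_j'$ be the periodic extensions of $h_j$ and of $wL_j^{-1}\sum_l\varpi_l$. By \eqref{glue}, $\rho_j'$ dominates $\bar h_j$. The measures $\rho_j'$ and $\rho_{j-1}$ give the same mass to each interval of the subdivision, so
\[
0\le\bar h_j\le L_j^{-1/2},\qquad\rho_{j-1}(J)\le\rho_j'(J)+2w/L_j\quad\text{for all intervals }J.
\]
If $L_j$ is large, Lemma \ref{merge} shows that
\[
F_j:=F_{j-1}+\bar h_j\quad\text{is dominated by}\quad\rho_j:=(1+\eps)\rho_j'+\eps\rho_{j-1}.
\]

Let $\omega_j$ be the modulus of continuity of $F_j$, and let $A_j:=A\sqrt{L_j}$ be the sum of the stakes of $\Pi^j$. We choose $L_1,\eps_1,L_2,\eps_2,\dots$ in this order, each one large or small enough given everything constructed before it. We can thus also ensure that, for all $j$,
\begin{gather}
L_j\ge24Q,\qquad A\eps_j\le\eps,\qquad A_j\,\omega_{j-1}(\eps_j)\le\eps,\label{par1}\\
A_j\Big(\sum_{k>j}L_k^{-1/2}+\omega_j\Big(\sum_{k>j}\eps_k\Big)\Big)\le\eps.\label{par2}
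\end{gather}

\smallskip
\emph{Step 2: the plan.} The translate $(\Pi^j)^{Q-j,1}$ lives in $(Q-j,Q-j+1)$. Concatenate these translates for $j=1,\dots,Q$. Then add to the evaluation time a number $e\in\{0,1\}$, to be chosen below as a function of all the signs. Call the resulting plan $\widehat\Pi$, and denote the signs of $\Pi^j$ by $\xi^j_{l,i}$. By \eqref{concat},
\[
g(\widehat\Pi,F_Q)=Q^{-1/2}\sum_j\E[R_j],\qquad
R_j:=\sum_{l,i}\frac{c_i\,\xi^j_{l,i}}{\sqrt{L_j}}\,F_Q\Big(Q-j+e+x^j_{l,i}+\sum_{k>j}t^k\Big).
\]
By \eqref{par2}, replacing $F_Q$ by $F_j$ and deleting $\sum_{k>j}t^k$ changes $R_j$ by at most $\eps$. Since $0\le Q-j+e\le Q$, periodicity gives
\[
F_j(Q-j+e+x^j_{l,i})=h_j(x^j_{l,i})+F_{j-1}(Q-j+e+x^j_{l,i}).
\]
By Lemma \ref{rep} and \eqref{par1}, the first term contributes at least $g-\eps$ to $\E[R_j]$. In the second term we replace $x^j_{l,i}$ by $a_{j,l}$, at a further cost of at most $\eps$, again by \eqref{par1}. As $F_{j-1}-F_0$ is periodic,
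\[
F_{j-1}(Q-j+e+a_{j,l})=F_{j-1}(Q-j+a_{j,l})+e\,d_{j,l},\qquad d_{j,l}:=(-1)^{Q-j}(1-2a_{j,l}).
\]
The first term on the right is deterministic and contributes zero mean. Altogether,
\begin{equation}\label{gain}
g(\widehat\Pi,F_Q)\ge\sqrt Q\,(g-3\eps)+\E[eS],\qquad
S:=\sum_{j,l,i}\frac{c_i\,d_{j,l}}{\sqrt{QL_j}}\,\xi^j_{l,i}.
\end{equation}

\smallskip
\emph{Step 3: the extra gain.} Take $e:=\one_{\{S>0\}}$. Since $S$ is a Rademacher sum, $\E[S^4]\le3\,\E[S^2]^2$. Symmetry and H\"older's inequality give
\[
\E[eS]=\tfrac12\E|S|\ge\tfrac12\big(\E[S^2]/3\big)^{1/2},\qquad
\E[S^2]=\frac1Q\sum_j\frac1{L_j}\sum_l(1-2a_{j,l})^2 .
\]
Let $m_j$ be the mean of $(1-2x)^2$ under the normalised restriction of $\rho_j$ to $(0,1)$, so that $m_0=1/3$. This function has total variation $2$ on $(0,1)$. If two probability measures give mass $1/L_j$ to each interval of the $j$-th subdivision, its means under them therefore differ by at most $2/L_j$. Hence both $m_j$ and $L_j^{-1}\sum_l(1-2a_{j,l})^2$ are at least $m_{j-1}-2/L_j$. By \eqref{par1}, $\E[S^2]\ge\frac13-\frac1{12}=\frac14$, and so $\E[eS]\ge1/(4\sqrt3)>1/7$.

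Finally, $F_Q/\sqrt{(Q+1)(1+2\eps)^Q}$ belongs to $\mathcal K$. Thus \eqref{gain} gives
\[
\sqrt{(Q+1)(1+2\eps)^Q}\;g^*\ge\sqrt Q\,(g-3\eps)+\tfrac17 .
\]
Letting $\eps\downarrow0$ and taking the supremum over $f$ and $\Pi$, we obtain \eqref{recursion}.
\end{proof}

\begin{teo}\label{explosion}
There is a continuous non-negative kernel $K$ with $\|K\|_{(2)}\le1$ and the following property. For every time change satisfying \eqref{pos}, there is an $\bbF$-predictable field $\phi$ such that $\int_0^T\int_\R\phi^2d\Lambda\le1$ almost surely and every modification of $X^\phi$ is almost surely unbounded on $[0,T]$.
\end{teo}

\begin{proof}
Fix $k\ge1$. By Proposition \ref{infinite}, there are $f\in\mathcal K$ and a plan $\Pi$ with $\E[Y(\Pi,f)]\ge k4^k+2$. Let $h$ and $\Pi'$ be given by Lemma \ref{rep}. By \eqref{glue}, $h\in\mathcal K$. The variable $Y(\Pi',h)$ differs from the average of $L$ independent copies of $Y(\Pi,f)$ by at most $\eps\sum_ic_i$ in $L^1(dP)$. For large $L$ and small $\eps$, the law of large numbers gives
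\[
P\big(Y(\Pi',h)>k4^k+1\big)>1-2^{-k}.
\]

Put $\ell_k:=10^{-k}T$. Apply Lemma \ref{real} to the kernel $K_k:=h^{a,\eta}$ and the plan $(\Pi')^{a,\eta}$, with $a=\frac32\ell_k$ and $t_0=T-5\ell_k$. Taking first $\eta$ and then $\theta$ small, we obtain $K_k\in\mathcal K$, a control $v_k$ of energy one and a finitely valued random time $\tau_k$ such that
\[
\operatorname{supp}K_k\subset(\ell_k,2\ell_k),\qquad
\operatorname{supp}v_k\subset(T-7\ell_k,T-6\ell_k),\qquad
|\tau_k-(T-5\ell_k)|<\tfrac12\ell_k .
\]
Moreover, the process $X_k(t):=\int_0^tK_k(t-s)v_k(s)dW(s)$ satisfies
\begin{equation}\label{BC}
P\big(X_k(\tau_k)>k4^k\big)>1-2^{-k}.
\end{equation}

Define $K:=\sum_k2^{-k}K_k$ and $v:=\sum_k2^{-k}v_k$. The kernel $K$ is continuous and non-negative, has $\|K\|_{(2)}\le1$, and does not depend on the time change. The $v_k$ have disjoint supports, so $\int_0^Tv^2ds=1/3$.

Let $t$ be a possible value of $\tau_k$ and let $s\in(T-7\ell_j,T-6\ell_j)$. If $j>k$, then $t-s<0$. If $j<k$, then $t-s\in(5\ell_j,7\ell_j)$. In both cases $K(t-s)=0$. If $j=k$, then $t-s\in(\frac12\ell_k,\frac52\ell_k)$, where $K=2^{-k}K_k$. Therefore $X(\tau_k)=4^{-k}X_k(\tau_k)$.

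By \eqref{BC} and the Borel--Cantelli lemma, almost surely $X(\tau_k)>k$ for all large $k$. All the $\tau_k$ take their values in one countable deterministic set, so the same holds for every modification.
\end{proof}

\begin{obs}
For the kernel of Theorem \ref{explosion}, Corollary \ref{pvar} gives c\`adl\`ag paths under every positive delay. By Remark \ref{budgets} it also does so, without delay, for every field bounded by some $\ell\in L^2(\delta_0+\nu)$. The explosion thus requires both arbitrarily fast reactions and arbitrarily large exposures.

Each $v_k$ is $\bbG^\delta$-predictable for small $\delta$, so $\cc_\delta(K)\to\infty$ as $\delta\downarrow0$. We have not determined whether the logarithmic upper bound for $p=2$ is attained. Nor do we characterise the individual kernels with $\cc_0(K)<\infty$. For these, $\int_0^\infty N_K(\eps)^{1/2}d\eps<\infty$ is sufficient and, under \eqref{pos}, square summability of the jumps is necessary.
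\end{obs}

\section{Controlled dynamics and a zero-sum example}

\subsection{The state equation}

Consider the forward equation of \cite{DG} with coefficients of convolution type,
\begin{equation}\label{state}
\begin{split}
X(t)=X_0&+\int_0^tK(t-s)\,b(u(s),X(s-))\,ds\\
&+\int_0^t\!\!\int_\R K(t-s)\,\kappa(z,u(s),X(s-))\,\mu(ds\,dz),
\end{split}
\end{equation}
where $X_0\in\R$ and $u=(u_1,u_2)$. We assume that $b$ and $\kappa$ are Borel and that, for some $D>0$ and $\ell\in L^2(\delta_0+\nu)$,
\begin{align*}
|b(u,x)|&\le D(1+|u|),&|b(u,x)-b(u,y)|&\le D|x-y|,\\
|\kappa(z,u,x)|&\le\ell(z)(1+|u|),&|\kappa(z,u,x)-\kappa(z,u,y)|&\le\ell(z)|x-y|.
\end{align*}
Put $\bar\Lambda_t:=\int_0^t(1+\lambda^B_s+\lambda^H_s)ds$.

\begin{co}
Let $\|K\|_{(p)}<\infty$ for some $p<\infty$, and let $u$ be $\bbG$-predictable with $\E\int_0^T|u|^2d\bar\Lambda<\infty$. If $p\ge2$, assume in addition that each $u_i$ is either bounded or $\bbG^\delta$-predictable for some $\delta>0$. Then \eqref{state} has a unique c\`adl\`ag $\bbG$-adapted solution, and $\E[\sup_{t\le T}X(t)^2]<\infty$.
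\end{co}

\begin{proof}
For a predictable process $Z$, let $\Phi(Z)$ be the right-hand side of \eqref{state} with $Z(s)$ in place of $X(s-)$. The drift is the convolution of a bounded function with an integrable one, hence continuous. By the growth condition, the stochastic integrand has a $\delta$-budget independent of $Z$, where $\delta>0$ if $p\ge2$. By Theorem \ref{upper} and Corollary \ref{pvar}, $\Phi(Z)$ has a c\`adl\`ag version with square integrable supremum.

The conditional It\^o isometry gives a constant $D_1>0$ such that
\[
\E\big[|\Phi(Z)(t)-\Phi(Z')(t)|^2\,\big|\,\G_0\big]\le D_1\int_0^t\E\big[|Z(s)-Z'(s)|^2\,\big|\,\G_0\big]\,d\bar\Lambda_s .
\]
Since $\bar\Lambda$ is $\G_0$-measurable, the map $Z\mapsto\Phi(Z)(\cdot\,-)$ is a contraction on the space of predictable processes with finite squared norm $\E\int_0^Te^{-2D_1\bar\Lambda_t}Z(t)^2d\bar\Lambda_t$. If $Z$ is its fixed point, then $\Phi(Z)$ solves \eqref{state}. Conversely, the left limits of any c\`adl\`ag solution belong to this space and form a fixed point.
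\end{proof}

\subsection{A zero-sum game on the running maximum}

Assume \eqref{pos} and let $K$ be the kernel of Theorem \ref{explosion}. The maximising player chooses a $\bbG^\delta$-predictable exposure $\phi\in\mathcal I^\bbG$. The minimising player chooses a $\bbG$-predictable drift $u\in L^2(dt\times dP)$. The state and the performance functional are
\begin{gather*}
X(t)=X^\phi(t)-\int_0^tK(t-s)u(s)\,ds,\\
J(\phi,u)=\E\Big[X^*-\int_0^T\!\!\int_\R\phi^2\,d\Lambda+\int_0^Tu(t)^2dt\Big].
\end{gather*}
If $\delta>0$, the choice $u=0$ guarantees
\[
J(\phi,0)\le\tfrac14\cc_\delta(K)^2\le C\big(1+\log\lceil T/\delta\rceil\big)^2\qquad\text{for all }\phi,
\]
although the maximiser knows the whole time change. If $\delta=0$, the control of Theorem \ref{explosion} gives $J(\phi,u)=+\infty$ against every $u$, because the drift has bounded paths. The upper value is thus finite for every positive delay, while without delay the lower value is infinite, even if the maximiser is restricted to $\bbF$.

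\end{document}
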